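# A short convergence proof for the inexact proximal gradient algorithm with extrapolation on Kurdyka–Łojasiewicz problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia, Wu and Dong studied an inexact proximal gradient algorithm with extrapolation for minimizing the sum of a Lipschitz smooth function and a closed convex function. They proved that bounded iterates have finite length and converge to a critical point, provided that the data are semi-algebraic and the extrapolation coefficients stay uniformly below an explicit threshold. We give a shorter proof, in which the potential is the remainder of the series of squared steps. The argument uses only the pointwise Kurdyka–Łojasiewicz (KL) property of the objective, so it also covers the case where their auxiliary function is a KL function. When a KL exponent is known, the same inequality gives their convergence rates. An example shows that the threshold itself cannot be admitted in general.

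**Keywords:** Nonconvex minimization; Proximal gradient algorithm; Extrapolation; Kurdyka–Łojasiewicz inequality; Finite length

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n}F(x):=f(x)+g(x),\tag{1}$$

where $g$ is proper, closed and convex, $f$ has a Lipschitz continuous gradient, and $\inf F>-\infty$.

Wen, Chen and Pong [2] analyzed the proximal gradient algorithm with extrapolation for (1) under an error bound condition. Jia, Wu and Dong [1] allowed a relative error in the proximal step. Their main result [1, Theorem 3.5] says that, for semi-algebraic $f$ and $g$ and under condition (6) below, bounded iterates have finite length and converge to a critical point. Convergence rates are given in [1, Theorem 3.6].

Their proof follows the scheme of Attouch, Bolte and Svaiter [3] and Bolte, Sabach and Teboulle [4], adapted to inertial methods as in [5]. One lifts $F$ to

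$$H_\alpha(x,w):=F(x)+\alpha\|x-w\|^2,$$

studies the limit set of the lifted sequence, and makes the KL inequality uniform on that set. The subgradient is controlled by one step, whereas the decrease of $H_\alpha$ controls the next one. This delay is absorbed by the arithmetic–geometric mean inequality. It reappears in the rate analysis, which is completed by a recursion argument from [6]. A uniformized KL inequality is also used in the recent frameworks [7, 8].

We remove the delay by changing the potential. Let $a_k$ be the Euclidean norm of the last two steps leading to the iterate $x^k$, and let $t_k=\gamma\sum_{j\ge k}a_j^2$ for a small constant $\gamma>0$. With $F^*=\lim F(x^k)$, we show that

$$t_k-t_{k+1}=\gamma a_k^2,\qquad \operatorname{dist}(0,\partial F(x^k))\le Ma_k,\qquad t_k\le\max\{F(x^k)-F^*,\,a_k^2\}.$$

The same $a_k$ occurs in all three relations, and this has three consequences.

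- The KL inequality for $F$ bounds $a_k$ directly by a telescoping term. No lifted function and no absorption step are needed.
- The bound holds at each late visit to a KL neighborhood, whatever happens between visits. We therefore add up lengths over finitely many neighborhoods and never uniformize the inequality.
- Under a KL exponent $\theta\ge\frac12$, the potential obeys $t_k-t_{k+1}\ge\kappa t_k^{2\theta}$, from which the rates can be read off.

Several ingredients are borrowed. The one-step estimates in Lemma 3.1 are those of [1, 2], and we prove them again. Telescoping a concave function of the remainders of a series is the classical proof of Dini's theorem [9]. Absil, Mahony and Andrews [10] telescope in the same way with objective values, for methods that have no delay. The closest precedent is a continuous-time lemma of Feireisl and Simondon [11]: a function $Z\ge0$ in $L^2(0,\infty)$ is integrable over any open set on which $(\int_t^\infty Z^2)^{\theta}\le CZ(t)$, where $\frac12<\theta<1$. Our argument is a discrete counterpart, valid for any desingularizing function. Results transferring the KL property from an objective to a lifted function are also known [8, 12]. What we contribute is thus the shorter proof, not the weaker hypothesis.

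Section 2 collects the preliminaries. Section 3 recalls the algorithm and proves convergence and the rates. Section 4 gives the example at the threshold, and Section 5 concludes.

## 2 Preliminaries

As in [1], fix $L>0$ and $l\in[0,L]$ such that $\nabla f$ is $L$-Lipschitz and $f+\frac l2\|\cdot\|^2$ is convex. (In [1], these constants come from writing $f$ as a difference of two smooth convex functions.) Then, for all $u,y\in\mathbb R^n$,

$$-\frac l2\|u-y\|^2\le f(u)-f(y)-\langle\nabla f(y),u-y\rangle\le\frac L2\|u-y\|^2.\tag{2}$$

Write $\partial F=\nabla f+\partial g$, and call $x$ *critical* if $0\in\partial F(x)$. For $x\in\operatorname{dom}g$, we have $v\in\partial F(x)$ if and only if

$$F(u)\ge F(x)+\langle v,u-x\rangle-\frac l2\|u-x\|^2\qquad\text{for all }u.\tag{3}$$

One direction follows from (2) and the convexity of $g$. The other is the first-order optimality condition at $u=x$.

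**Definition 2.1** (KL property). A proper closed function $h$ has the *KL property* at $z\in\operatorname{dom}\partial h$ if there are an open neighborhood $U$ of $z$, a number $\eta>0$, and a continuous concave function $\phi$ on $[0,\eta)$ such that:

(i) $\phi(0)=0$, and $\phi$ is $C^1$ with $\phi'>0$ on $(0,\eta)$;

(ii) $\phi'(h(x)-h(z))\,\|v\|\ge1$ whenever $x\in U$, $0<h(x)-h(z)<\eta$ and $v\in\partial h(x)$.

If $\phi(s)=cs^{1-\theta}$ with $c>0$ and $\theta\in[0,1)$, then $\theta$ is called a *KL exponent* at $z$.

**Remark 2.2.** For $\alpha\ge0$,

$$\partial H_\alpha(x,w)=\{(v+2\alpha(x-w),\,2\alpha(w-x)):v\in\partial F(x)\}.$$

Set $w=x$. We see that $(z,z)$ is critical for $H_\alpha$ when $z$ is critical for $F$. We also see that the KL property of $H_\alpha$ at $(z,z)$ implies that of $F$ at $z$, with the same $\phi$.

The next lemma is a special case of a theorem in [13], and [1] takes the corresponding fact as known. A reader who does likewise may skip the proof. We include it, following the idea of Kurdyka [14], because (3) makes it short.

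**Lemma 2.3.** *If $f$ and $g$ are semi-algebraic, then $F$ has the KL property at every $z\in\operatorname{dom}\partial F$.*

*Proof.* Besides the Tarski–Seidenberg principle, we use two textbook facts [15, 16]. First, a semi-algebraic family of nonempty sets has a semi-algebraic selection. Second (Puiseux), if $x(r)$ is a bounded semi-algebraic curve defined for small $r>0$, then for some integer $q\ge1$ the curve $t\mapsto x(t^q)$ extends analytically across $t=0$.

By (3), the sets

$$S_r=\{(x,v):\|x-z\|\le1,\ F(x)=F(z)+r,\ v\in\partial F(x)\}$$

form a semi-algebraic family. So they are either empty for all small $r>0$, and there is nothing to prove, or nonempty for all small $r>0$. In the latter case, let $m(r)=\inf\{\|v\|:(x,v)\in S_r\}$. Select $(x(r),v(r))\in S_r$ semi-algebraically with $\|v(r)\|\le m(r)+r$, and let $p(t)=x(t^q)$ be analytic at $0$.

For small $t>0$, inequality (3) shows that

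$$s\mapsto s^q-\langle v(t^q),p(s)\rangle+\frac l2\|p(s)-p(t)\|^2$$

has a local minimum at $s=t$. Since $p'$ is bounded near $0$,

$$qt^{q-1}=\langle v(t^q),p'(t)\rangle\le C\,(m(t^q)+t^q).$$

Hence $m(r)\ge c\,r^{1-1/q}$ for some $c>0$ and all small $r>0$. This is the KL property with $\phi(s)=(q/c)s^{1/q}$. ∎

## 3 Algorithm and convergence analysis

### 3.1 The algorithm

We consider the algorithm of [1] without its stopping test, so that it generates an infinite sequence.

**Algorithm 1.** Choose $\sigma\ge0$, coefficients $\beta_k\ge0$, and $x^{-1}=x^0\in\operatorname{dom}g$. For $k=0,1,\dots$, put $y^k=x^k+\beta_k(x^k-x^{k-1})$ and find $x^{k+1}$ and $d^{k+1}$ with

$$d^{k+1}\in\partial g(x^{k+1})+L(x^{k+1}-y^k)+\nabla f(y^k),\tag{4}$$

$$|\langle d^{k+1},x^{k+1}-x^k\rangle|+\|d^{k+1}\|^2\le\sigma\|x^{k+1}-x^k\|^2.\tag{5}$$

Throughout this section we assume that $\bar\beta:=\sup_k\beta_k$ satisfies

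$$A:=\frac{L+l}{2}\bar\beta^2<B:=\frac L2-\sigma.\tag{6}$$

In particular, $\bar\beta<1$. Condition (6) is the one under which the analysis in [1] is carried out: there $H_\alpha$ is defined with $\alpha\in(A,B)$.

Put

$$w^k=x^{k-1},\qquad s_k=\|x^k-x^{k-1}\|,\qquad a_k=\sqrt{s_{k-1}^2+s_k^2}.$$

Thus, for $k\ge1$, $a_k$ is the distance from $(x^{k-1},w^{k-1})$ to $(x^k,w^k)$.

### 3.2 Convergence analysis

One lemma contains everything we need from the algorithm.

**Lemma 3.1.** *The values $F(x^k)$ converge to a finite limit $F^*$, and $\sum a_k^2<\infty$. Moreover, there are constants $\gamma,M>0$ such that:*

(i) *$t_k:=\gamma\sum_{j\ge k}a_j^2\le\max\{F(x^k)-F^*,\,a_k^2\}$ for all $k\ge1$;*

(ii) *for each $k\ge1$, some $v^k\in\partial F(x^k)$ satisfies $\|v^k\|\le Ma_k$;*

(iii) *every cluster point $z$ of $\{x^k\}$ is critical and satisfies $F(z)=F^*$.*

*Proof.* Abbreviate $x=x^k$, $x^+=x^{k+1}$, $y=y^k$ and $d=d^{k+1}$. By (4),

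$$\xi:=d-L(x^+-y)-\nabla f(y)\in\partial g(x^+).$$

Add the inequality $g(x^+)-g(x)\le\langle\xi,x^+-x\rangle$, the upper bound in (2) for $u=x^+$, and the lower bound in (2) for $u=x$. Together with (5), this gives

$$\begin{aligned}F(x^+)-F(x)&\le\langle d-L(x^+-y),x^+-x\rangle+\tfrac L2\|x^+-y\|^2+\tfrac l2\|x-y\|^2\\&=\langle d,x^+-x\rangle-\tfrac L2\|x^+-x\|^2+\tfrac{L+l}2\|x-y\|^2\\&\le As_k^2-Bs_{k+1}^2.\end{aligned}\tag{7}$$

So $F(x^k)+As_k^2$ drops by at least $(B-A)s_{k+1}^2$ at each step. Being bounded below, it has a finite limit $F^*$, and

$$(B-A)\sum_{j>k}s_j^2\le F(x^k)-F^*+As_k^2.$$

Hence $\sum a_k^2<\infty$ and $F(x^k)\to F^*$.

(i) Since $\sum_{j\ge k}a_j^2\le2a_k^2+2\sum_{j>k}s_j^2$, the last display yields

$$\frac{B-A}{2}\sum_{j\ge k}a_j^2\le F(x^k)-F^*+Ba_k^2.$$

Take $\gamma=(B-A)/(2+2B)$.

(ii) The vector $v^{k+1}=\xi+\nabla f(x^+)$ lies in $\partial F(x^+)$, and

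$$\|v^{k+1}\|\le\|d\|+2L\|x^+-y\|\le\sqrt\sigma\,s_{k+1}+2L(s_{k+1}+s_k)\le(\sqrt\sigma+3L)\,a_{k+1}.$$

(iii) Apply (3) to $(x^k,v^k)$ along a subsequence with $x^k\to z$. Since $v^k\to0$, we get $F(u)\ge F^*-\frac l2\|u-z\|^2$ for all $u$. Taking $u=z$ and using lower semicontinuity gives $F(z)=F^*$. The same inequality is then (3) for the pair $(z,0)$. ∎

We can now prove the main theorem, which contains [1, Theorem 3.5].

**Theorem 3.2.** *Let $\{x^k\}$ be a bounded sequence generated by Algorithm 1 under (6). Suppose that $F$ has the KL property at its critical points. This holds, in particular, if $f$ and $g$ are semi-algebraic, or if $H_\alpha$ has the KL property at its critical points for some $\alpha\ge0$. Then*

$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|<\infty,\qquad\sum_{k=0}^\infty\|w^{k+1}-w^k\|<\infty.$$

*Moreover, $x^k$ converges to a critical point $x^*$ of $F$, and $(x^k,w^k)$ converges to the critical point $(x^*,x^*)$ of $H_\alpha$.*

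*Proof.* The two special cases are covered by Lemma 2.3 and Remark 2.2.

Let $z$ be a cluster point. By Lemma 3.1(iii), $F(z)=F^*$ and $F$ has the KL property at $z$, with data $U,\eta,\phi$. Put

$$\psi(t)=2\sqrt t+M\phi(t),\qquad r_k=F(x^k)-F^*.$$

Consider an index $k$ with $x^k\in U$, so large that $t_k<\eta$ and $r_k<\eta$. If $t_k>0$, then

$$\psi'(t_k)\,a_k=\frac{a_k}{\sqrt{t_k}}+M\phi'(t_k)\,a_k\ge1.\tag{8}$$

Indeed, Lemma 3.1(i) gives $t_k\le a_k^2$ or $t_k\le r_k$. In the former case the first term is at least $1$. In the latter case, since $\phi'$ is nonincreasing, the second term is at least $\phi'(r_k)\|v^k\|\ge1$.

By the concavity of $\psi$, the identity $t_k-t_{k+1}=\gamma a_k^2$, and (8),

$$\gamma a_k\le\psi(t_k)-\psi(t_{k+1}).\tag{9}$$

This also holds if $t_k=0$, when both sides vanish. The right side of (9) is nonnegative for all large $k$, whether or not $x^k\in U$, and it telescopes. Therefore

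$$\sum_{k:\,x^k\in U}a_k<\infty.$$

Finitely many such open sets $U$ cover the compact set of cluster points. Since $\{x^k\}$ is bounded, they contain all but finitely many iterates. Thus $\sum a_k<\infty$, which gives both finite sums and the convergence of $\{x^k\}$. The limits are critical by Lemma 3.1(iii) and Remark 2.2. ∎

The rates follow from (8) and (9).

**Theorem 3.3** (Convergence rate). *Let $\{x^k\}$ be generated by Algorithm 1 under (6), and let $x^k\to x^*$. Suppose that $\theta\in[0,1)$ is a KL exponent of $F$ at $x^*$, or of $H_\alpha$ at $(x^*,x^*)$. Put $e_k=\|(x^k,w^k)-(x^*,x^*)\|$.*

(i) *If $\theta\le\frac12$, then $e_k=O(\tau^k)$ for some $\tau\in(0,1)$.*

(ii) *If $\theta>\frac12$, then $e_k=O\big(k^{-(1-\theta)/(2\theta-1)}\big)$.*

*Proof.* By Remark 2.2, $\theta$ is an exponent of $F$. An exponent below $\frac12$ may be replaced by $\frac12$ after shrinking $\eta$, so assume $\theta\ge\frac12$. Assume also that all $t_k$ are positive, since otherwise the sequence is eventually constant.

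Take $z=x^*$ above. Then (8) and (9) hold for all large $k$. As $t\downarrow0$, we have $\psi(t)=O(t^{1-\theta})$ and $\psi'(t)=O(t^{-\theta})$. Hence, for large $k$ and some $\kappa>0$,

$$e_k\le\sum_{j\ge k}a_j\le\frac{\psi(t_k)}{\gamma}=O(t_k^{1-\theta}),\qquad t_k-t_{k+1}=\gamma a_k^2\ge\kappa t_k^{2\theta}.$$

If $\theta=\frac12$, then $t_{k+1}\le(1-\kappa)t_k$, which proves (i). If $\theta>\frac12$, the convexity of $t\mapsto t^{1-2\theta}$ gives

$$t_{k+1}^{1-2\theta}-t_k^{1-2\theta}\ge(2\theta-1)\,t_k^{-2\theta}(t_k-t_{k+1})\ge(2\theta-1)\kappa.$$

Thus $t_k=O(k^{-1/(2\theta-1)})$, which proves (ii). ∎

**Remark 3.4.** The only further assertion in [1, Theorem 3.6] is finite convergence when $H_\alpha$, with $\alpha\in(A,B)$, has exponent $0$ at $(x^*,x^*)$. It holds vacuously. At a point $(x^*,w)$ with $\|w-x^*\|=\rho$, the function $H_\alpha$ exceeds $F(x^*)$ by $\alpha\rho^2$ and has a subgradient of norm $2\sqrt2\,\alpha\rho$. Letting $\rho\downarrow0$ shows that, for $\alpha>0$, every KL exponent of $H_\alpha$ at $(x^*,x^*)$ is at least $\frac12$.

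## 4 An example at the threshold

The statement of the algorithm in [1] displays a closed interval for $\beta_k$, although the analysis there uses the strict inequality (6). We show that Theorem 3.2 can fail when $A=B$.

Take $n=1$, $f=0$, $g(x)=\frac12\operatorname{dist}(x,[-1,1])^2$, $L=1$, $l=\sigma=0$, $\beta_k=1$ and $x^{-1}=x^0=2$. The data are semi-algebraic, $A=B=\frac12$, and the iteration reads

$$x^{k+1}-2x^k+x^{k-1}=-g'(x^{k+1}).\tag{10}$$

The derivation of (7) did not use $A<B$. So $g(x^k)+\frac12s_k^2$ is nonincreasing, and $\{x^k\}$ is bounded.

Suppose that $x^k\to x^*$. Then $g'(x^*)=0$, so $|x^*|\le1$. We treat $x^*\ge0$, the other case being symmetric. For large $k$ we have $g'(x^{k+1})\ge0$. The differences $x^{k+1}-x^k$ are therefore eventually nonincreasing and, as they tend to $0$, eventually nonnegative.

It follows that $-1<x^k\le x^*\le1$ for large $k$. By (10), the differences are then eventually constant, hence zero. So $x^k=x^*$ for large $k$. Reading (10) backwards gives $x^k=x^*$ for all $k$, contrary to $x^0=2$. The bounded sequence $\{x^k\}$ therefore does not converge.

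## 5 Conclusions

For bounded iterates of Algorithm 1, under (6) and the KL property of $F$ at its critical points, finite length follows from the single telescoping inequality (9). This recovers the main theorem of [1] in full, and the same estimates give its rates when a KL exponent is known. The simplification comes from using the remainder of the series of squared steps as the potential, since its decrease and the subgradient bound involve the same quantity $a_k$.
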